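# THE EXACT MODULUS OF STABILITY OF CONTINUOUS DESCENT METHODS IN INTEGRAL NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aizicovici, Reich and Zaslavski proved that uniformly convergent continuous descent methods for a well-posed convex problem are stable under uniformly small perturbations. We consider locally Lipschitz descent fields on $\mathbb R^d$, $d\ge2$, and perturbations of size $\delta$ in a Sobolev or Besov space, $W^{s,p}$ or $B^s_{p,q}$ with $p,q<\infty$, which does not embed in $L^\infty$. For $s>1$, for $W^{1,p}$, and for $B^1_{p,q}$ with $q\le\min\{p,2\}$, we find matching upper and lower bounds for the measure of the initial points that can be lost. This measure has order $\delta^{(d-1)/\sigma}$, where $\sigma=1-s+(d-1)/p$, unless $\sigma=0$, when it is exponentially small. In the remaining spaces an arbitrarily small perturbation prevents every trajectory from passing between two prescribed levels. Here, if $s=1$, the field is assumed to lie locally in the space. In infinite dimensions a similar total failure occurs for the first-order Sobolev norms of every finite Radon measure.

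## 1. Introduction

A continuous descent method minimizes a convex function by following a vector field along which the function does not increase. Reich and Zaslavski [9] and Aizicovici, Reich and Zaslavski [1, 3] showed that most such methods, in the sense of Baire category, converge. By [2], convergence to any prescribed accuracy survives uniformly small perturbations of the field.

We ask how much of this stability remains when the error is small only in an integral norm. If the norm does not control the supremum, a small perturbation can create an equilibrium, so the real question is how many trajectories can be lost. We answer it on the Sobolev and Besov scales.

Let $X$ be a Banach space and let $f:X\to\mathbb R$ be convex and continuous. As in [2], we assume that $f(x)\to\infty$ as $\|x\|\to\infty$, that $f$ attains its minimum, and that every minimizing sequence converges to the minimizer. We normalize the minimizer to be $0$, with $f(0)=0$. Let $B(r)$ be the closed ball of radius $r$ about the origin, and put
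$$f^0(x,u)=\lim_{t\to0^+}\,[f(x+tu)-f(x)]/t.$$

The class $\mathcal A_l$ consists of the fields $V:X\to X$ which are Lipschitz on bounded sets and satisfy $f^0(x,Vx)\le0$ everywhere. Each has a forward flow $\Phi^V_t$, along which $f$ does not increase [1, 2]. We write $V\in\mathcal F_*$ if, for all $0<a<b$, there is $T$ such that $f(\Phi_T^Vx)<a$ whenever $f(x)\le b$. This is equivalent to property (P1) of [2]. The main theorem of [2], which also admits discontinuous perturbations, contains the following statement.

**Theorem 1.1** ([2]). *Let $V\in\mathcal F_*$ and $0<a<b$. There are $T,\Delta,R>0$ such that, if $W\in\mathcal A_l$ and $\|Wx-Vx\|\le\Delta$ on $B(R)$, then $f(\Phi_T^Wx)<a$ whenever $f(x)\le b$.*

Now let $X=\mathbb R^d$, $d\ge2$, and let $1\le p,q<\infty$. Let $E$ be either $W^{s,p}(\mathbb R^d)$ with $s=0,1,2,\dots$, or $B^s_{p,q}(\mathbb R^d)$ with $s>0$. The fractional Sobolev spaces are included as $B^s_{p,p}$. We distinguish three types of spaces.

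- **Type I:** $sp>d$, or $E=B^{d/p}_{p,1}$, or $E=W^{d,1}$.
- **Type II:** $E$ is not of type I, and $s>1$, or $E=W^{1,p}$, or $E=B^1_{p,q}$ with $q\le\min\{p,2\}$.
- **Type III:** $E$ is not of type I, and $s<1$, or $E=B^1_{p,q}$ with $q>\min\{p,2\}$.

Set
$$\sigma=1-s+(d-1)/p.$$
Outside type I we have $\sigma\ge0$, with equality only for $E=B^d_{1,q}$, $q>1$.

Fix $V\in\mathcal F_*$ and $0<a<b$. For $W\in\mathcal A_l$, define the sets of lost initial points by
$$\mathcal N_T(W)=\{x: f(x)\le b,\ f(\Phi^W_Tx)\ge a\},\qquad \mathcal N_\infty(W)=\bigcap_{T>0}\mathcal N_T(W).$$
Writing $|A|$ for the Lebesgue measure of $A$, define the modulus of stability by
$$\Lambda_T(\delta)=\sup\{|\mathcal N_T(W)|: W\in\mathcal A_l,\ \|W-V\|_E\le\delta\}.$$

Spaces of type I embed in $L^\infty$. For them, Theorem 1.1 gives $\Lambda_T(\delta)=0$ when $T$ is large and $\delta$ is small. Our main result treats type II. Its lower bounds hold for every $f$ and every $V\in\mathcal F_*$, so no choice of method improves the exponent.

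**Theorem 1.2.** *Let $E$ be of type II, $V\in\mathcal F_*$ and $0<a<b$. There are $T_0,\delta_0,c,C>0$ such that, for $T_0\le T\le\infty$ and $0<\delta\le\delta_0$,*
$$c\,\delta^{(d-1)/\sigma}\le\Lambda_T(\delta)\le C\,\delta^{(d-1)/\sigma}\qquad\text{if }\sigma>0,$$
$$\exp\big(-C\delta^{-q/(q-1)}\big)\le\Lambda_T(\delta)\le\exp\big(-c\,\delta^{-q/(q-1)}\big)\qquad\text{if }\sigma=0.$$

For example, the modulus has order $\delta^p$ for $E=W^{1,p}$, $p\le d$. For type III no stability remains.

**Theorem 1.3.** *Let $E$ be of type III, $V\in\mathcal A_l$, $0<a<b$ and $\delta>0$. If $s=1$, assume that $V$ belongs locally to $E$. Then there is $W\in\mathcal A_l$ such that $W=V$ outside $\{a<f<b\}$, $\|W-V\|_E<\delta$, and no trajectory of $W$ starting in $\{f\ge b\}$ ever reaches $\{f\le a\}$.*

Applying this to thin shells just above the level $a$, we see that $\Lambda_\infty(\delta)$ takes the largest possible value, $|\{a\le f\le b\}|$, for every $\delta>0$.

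In infinite dimensions, control of the first derivative no longer helps, whatever measure is used. Let $\operatorname{lip}Z(x)$ be the infimum of the Lipschitz constants of $Z$ on neighborhoods of $x$.

**Theorem 1.4.** *Let $\dim X=\infty$ and let $\mu$ be a finite Radon measure on $X$. Let $V\in\mathcal A_l$, $0<R_1<R_2$, $1\le p<\infty$ and $\delta>0$. There is $W\in\mathcal A_l$, equal to $V$ outside $\{R_1<\|x\|<R_2\}$, such that $Z=W-V$ satisfies*
$$\int_X(\|Z\|+\operatorname{lip}Z)^p\,d\mu<\delta,$$
*and no trajectory of $W$ starting in $\{\|x\|\ge R_2\}$ reaches $B(R_1)$. If $X$ is a Hilbert space and $V$ is $C^k$ with derivatives bounded on bounded sets, one can also have $\sum_{i\le k}\int\|D^iZ\|^p\,d\mu<\delta$.*

Stability of flows in integral norms is a central subject of the DiPerna–Lions theory [5, 6]. The estimates in those papers assume a bound on the compression of volume by the flows. We impose no such bound, and compression is what produces our lower bounds.

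The closest earlier work known to us is that of Jerrard and Maor [7, 8]. They proved that the $W^{s,p}$ geodesic distance on diffeomorphism groups vanishes exactly when $s<1$ and $sp\le d$. We borrow their scheme of splitting a cube into families of tubes, squeezing the tubes in stages, using a set of small capacity, and expanding again. To make the perturbation autonomous we use Wilson's mirror-symmetric plugs [12]. The number $\min\{p,2\}$ is familiar from the embedding theory of Besov spaces [10]. The further ingredients here are an estimate for an occupation measure of the lost trajectories, a trap compatible with the descent condition, and a martingale construction for $s=1$.

Section 2 contains two auxiliary results. Theorems 1.2, 1.3 and 1.4 are proved in Sections 3, 4 and 5, respectively.

## 2. Auxiliary results

Put $m=d-1$. The constants $c,C$ may change from line to line, but never depend on $W$ or $\delta$. Fix an integer $k>s$, with $k=2$ if $s=1$. We use the following standard facts; see [4, 10, 11].

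**(E1)** The norm of $B^s_{p,q}$ is equivalent to $\|(2^{js}K_j(u))_{j\ge0}\|_{\ell^q}$, where
$$K_j(u)=\inf_v\big(\|u-v\|_p+2^{-jk}\|v\|_{W^{k,p}}\big).$$
For $s=1$ it is also equivalent, in any dimension, to $\|u\|_p+\|(2^j\omega(u,2^{-j}))_{j\ge0}\|_{\ell^q}$, where
$$\omega(u,t)=\sup_{|h|\le t}\|u(\cdot+h)-2u+u(\cdot-h)\|_p.$$

**(E2)** We have $\|u\|_E\le C\|u\|_p^{1-s/k}\|u\|_{W^{k,p}}^{s/k}$. Hence, if $u\in C_c^\infty$, $0<r\le1$ and $|D^iu|\le Ar^{-i}$ for $i\le k$, then
$$\|u\|_E\le CAr^{-s}|\operatorname{supp}u|^{1/p}.$$

**(E3)** Mollifications converge in $E$. Multiplication by a $C_c^\infty$ function is bounded on $E$. So is a smooth change of variables, on functions supported in a fixed compact set.

**(E4)** Each $u\in E$ has a Littlewood–Paley decomposition $u=\sum_{j\ge0}u_j$ with $\operatorname{supp}\hat u_j\subset B(2^{j+1})$. The numbers $\beta_j=2^{js}\|u_j\|_p$ satisfy $\sup_j\beta_j\le C\|u\|_E$. If $E=B^s_{p,q}$, then $\|(\beta_j)\|_{\ell^q}\le C\|u\|_E$.

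**(E5)** $B^1_{p,q}$ embeds in $W^{1,p}$ if $q\le\min\{p,2\}$.

In any dimension, $\chi$ denotes a smooth radial function with $0\le\chi\le1$, equal to $1$ on $B(1)$ and to $0$ outside $B(3/2)$. For $J\ge2$, set
$$u_J(x)=\frac1J\sum_{j=J+1}^{2J}\chi(2^jx),\qquad x\in\mathbb R^d.$$
Then $0\le u_J\le1$, and
$$u_J=1\text{ on }B(4^{-J}),\qquad u_J\le1-1/J\text{ off }B(2\cdot4^{-J}),\qquad u_J=0\text{ off }B(2^{-J}).\tag{2.1}$$

**Lemma 2.1.** *If $E$ is not of type I, then $\|u_J\|_E\to0$. If $E=B^{d/p}_{p,q}$, then $\|u_J\|_E\le CJ^{1/q-1}$.*

*Proof.* If $sp<d$, then (E2) gives $\|\chi(2^j\cdot)\|_E\le C2^{j(s-d/p)}\to0$.

Let $E=W^{s,p}$ with $sp=d$ and $p>1$. The derivatives of order $s$ of the summands have disjoint supports and equal $L^p$ norms, so $\|D^su_J\|_p\le CJ^{1/p-1}$. The lower derivatives are covered by the previous case.

Finally, if $E=B^{d/p}_{p,q}$, then
$$2^{is}K_i(\chi(2^j\cdot))\le C\min\{2^{(i-j)s},2^{(j-i)(k-s)}\}.$$
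The assertion follows from (E1) and Young's inequality for sequences. ∎

The next lemma squeezes a tube to an arbitrarily small radius $\rho$, at a cost independent of $\rho$. We write points of $\mathbb R^d$ as $(t,y)\in\mathbb R\times\mathbb R^m$.

**Lemma 2.2.** *Assume that $\sigma>0$. Let $I=(t_0,t_1)$ be bounded. Let $F:\bar I\times\mathbb R^m\to\mathbb R^m$ and $\lambda:\bar I\times\mathbb R^m\to[1/2,2]$ be Lipschitz, with $|F|\le1$ and $\operatorname{Lip}(F)|I|\le\ln2$. Let $0<r\le1$, and let $\Gamma_1,\dots,\Gamma_N$ be solutions of $y'=F(t,y)$ whose mutual distances are always at least $8r$.*

*For every $\rho>0$ there is $z\in C_c^\infty(I\times\mathbb R^m;\mathbb R^m)$, supported in the tubes $|y-\Gamma_n(t)|<4r$, such that*
$$\|z\|_E\le CN^{1/p}r^\sigma,\qquad\|z\|_\infty\le Cr,$$
*where $C$ depends only on $E$ and $|I|$. Moreover, every solution of $y'=F+\lambda z$ with $|y(t_0)-\Gamma_n(t_0)|\le r$ stays within $2r$ of $\Gamma_n$ and satisfies $|y(t_1)-\Gamma_n(t_1)|\le\rho$.*

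*Proof.* Divide $I$ into consecutive open intervals $I_j$, $j\ge0$, of lengths $|I|/((j+1)(j+2))$. Choose nonnegative $\varphi_j\in C_c^\infty(I_j)$ with $\int\varphi_j=4$ and $|\varphi_j^{(i)}|\le C(j+1)^{2i+2}$ for $i\le k$.

Put $r_j=2^{-j}r$. Extending and mollifying the $1$-Lipschitz functions $\Gamma_n$, we obtain smooth $\Gamma_{n,j}$ with
$$|\Gamma_{n,j}-\Gamma_n|\le r_j/8,\qquad|\Gamma_{n,j}^{(i)}|\le Cr_j^{1-i}\quad(1\le i\le k).$$
Let $w(y)=-y\chi(2y/5)$, choose $J$ with $2r_J\le\rho$, and set
$$z_j(t,y)=\varphi_j(t)\sum_n r_j\,w\Big(\frac{y-\Gamma_{n,j}(t)}{r_j}\Big),\qquad z=\sum_{j<J}z_j.$$
The summands of $z_j$ are supported in the disjoint tubes $|y-\Gamma_n(t)|<4r_j$. Also $|D^iz_j|\le C(j+1)^{2k+2}r_j^{1-i}$ for $i\le k$. By (E2),
$$\|z_j\|_E\le C(j+1)^{2k+2}N^{1/p}r_j^\sigma.$$
Summation over $j$ gives both norm estimates.

For a solution $y$, put $D(t)=e^{-\operatorname{Lip}(F)(t-t_0)}|y(t)-\Gamma_n(t)|$, so that $D\le|y-\Gamma_n|\le2D$. Suppose that $t\in I_j$, $j<J$, and $r_j/4\le D(t)\le9r_j/8$. Then $z=-\varphi_j\,(y-\Gamma_{n,j})$, and therefore
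$$\langle z,y-\Gamma_n\rangle\le-\tfrac12\varphi_j|y-\Gamma_n|^2,\qquad D'\le-\tfrac14\varphi_jD.$$
Thus, if $D\le r_j$ at the left end of $I_j$, then $D\le r_j$ throughout $I_j$ and $D\le r_j/2$ at its right end. After $I_{J-1}$ the function $D$ does not increase. Induction on $j$ completes the proof. ∎

## 3. Proof of Theorem 1.2

Since $\Lambda_T$ does not increase with $T$, it suffices to prove the upper bounds for one finite $T$ and the lower bounds for $T=\infty$.

### The upper bounds

Let $S=\{f\le b\}$. Let $L\ge1$ be a Lipschitz constant for both $V$ and $f$ on a neighborhood of $S$. Choose $T$ such that $f(\Phi_T^Vx)\le a/2$ on $S$. Since $V\in\mathcal F_*$, the number $v_0=\min\{|Vx|:a\le f(x)\le b\}$ is positive. Fix $\Delta\in(0,v_0/4]$ with $L\Delta Te^{LT}<a/2$, and put $M=\max_S|V|+\Delta$.

Let $W=V+Z\in\mathcal A_l$ with $\|Z\|_E\le\delta$. Write $\Phi_t=\Phi^W_t$, $A=\mathcal N_T(W)$ and $\mu=|A|$. We may assume that $\mu>0$.

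For each $x\in A$ there is a first time $t_*(x)\le T$ at which $|Z(\Phi_tx)|\ge\Delta$. Otherwise Gronwall's inequality, used as in [2], would give $|\Phi_Tx-\Phi_T^Vx|\le\Delta Te^{LT}$, and hence $f(\Phi_Tx)<a$.

The maps $\Phi_t$ are bi-Lipschitz on $S$. By the theorems of Rademacher and Fubini, for almost every $x\in S$ the fields $V$ and $Z$ are differentiable at $\Phi_tx$ for almost every $t$. For such $x\in A$, put
$$g(t,x)=|Z(x)|+M\int_0^t|DZ|(\Phi_\theta x)\,d\theta.$$
Before $t_*(x)$ the speed of the trajectory is at most $M$, so $g(t_*(x),x)\ge\Delta$. Let $\tau(x)\le t_*(x)$ be the first time at which $g(t,x)\ge\Delta$. Define the occupation measure
$$\nu(B)=\int_A\int_0^{\tau(x)}\mathbf 1_B(\Phi_tx)\,dt\,dx.$$
Integrating the inequality $g(\tau(x),x)\ge\Delta$ over $A$, we obtain
$$\Delta\mu\le\int_A|Z|\,dx+M\int|DZ|\,d\nu.\tag{3.1}$$

We claim that, for all Borel sets $B$, all $x$ and all $R>0$,
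$$\nu(\mathbb R^d)\le T\mu,\qquad\nu(B)\le C|B|,\qquad\nu(x+B(R))\le C\mu R.\tag{3.2}$$
The first inequality is clear. For almost every $(t,x)$ with $t<\tau(x)$, Liouville's formula for Lipschitz fields gives
$$\det D\Phi_t(x)=\exp\int_0^t\operatorname{div}W(\Phi_\theta x)\,d\theta\ge\exp(-dLT-d\Delta/M).$$
The second inequality follows by a change of variables.

For the third, divide $[0,\tau(x))$ into boundedly many intervals of length at most $v_0/(4LM)$. The trajectory lies in $\{a\le f\le b\}$, and $|Z|<v_0/4$ along it. On each interval, therefore, its velocity has component at least $v_0/2$ in the direction of the value of $V$ at the start of that interval. So it spends time at most $CR$ in any ball of radius $R$. This proves (3.2).

Suppose that $s=1$. By (3.2), the density of $\nu$ has norm at most $C\mu^{1-1/p}$ in $L^{p'}$, where $1/p+1/p'=1$. By (3.1), (E5) and Hölder's inequality, $\mu\le C\delta\mu^{1-1/p}$. Thus $\mu\le C\delta^p=C\delta^{m/\sigma}$.

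Suppose that $s>1$, and decompose $Z=\sum Z_j$ as in (E4). The series converges in $W^{1,p}$. We have $DZ_j=Z_j*\psi_j$, where $\psi_j=2^{j(d+1)}\psi(2^j\cdot)$ and $\psi$ is the gradient of a fixed radial Schwartz function. By (3.2) and summation over dyadic annuli,
$$\big\||\psi_j|*\nu\big\|_1\le C2^j\mu,\qquad\big\||\psi_j|*\nu\big\|_\infty\le C2^j\min\{1,2^{jm}\mu\}.$$
Hölder's inequality now gives
$$\int|DZ_j|\,d\nu\le C2^j\|Z_j\|_p\,\mu\min\{\mu^{-1/p},2^{jm/p}\}.$$
The same bound holds for $\int_A|Z_j|$. This follows from Hölder's inequality and Bernstein's inequality $\|Z_j\|_\infty\le C2^{jd/p}\|Z_j\|_p$, because $d/p\le1+m/p$. Hence (3.1) yields
$$1\le C\sum_{j\ge0}\beta_j2^{j(1-s)}\min\{\mu^{-1/p},2^{jm/p}\}.$$
For small $\delta$ this forces $\mu<1$. Choose the integer $n\ge0$ with $2^{nm}\le1/\mu<2^{(n+1)m}$. Since $s>1$ and $\beta_j\le C\delta$,
$$1\le C\sum_{j\le n}\beta_j2^{j\sigma}+C\delta2^{n\sigma}.$$
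If $\sigma>0$, this gives $1\le C\delta\mu^{-\sigma/m}$, as required. If $\sigma=0$, it gives $1\le C\delta(n+1)^{1-1/q}$. Then $\mu\le2^{-nm}\le\exp(-c\delta^{-q/(q-1)})$ for small $\delta$.

### The lower bounds

Some trajectory of $V$ passes from the level $b$ to the level $a$. Hence there is $x_0$ with $a<f(x_0)<b$ and $f^0(x_0,Vx_0)<0$. Multiplying all fields by a positive constant, we may assume that $|Vx_0|=1$.

For the rest of this section we use orthonormal coordinates $x=(t,y)$ centered at $x_0$, in which $Vx_0=e=(1,0)$. The function $f^0$ is jointly upper semicontinuous. Thus there are $\kappa\in(0,1/4]$ and a ball $B_0=B(R_0)\subset\{a<f<b\}$ such that
$$f^0(x,w)\le0\quad\text{for }x\in B_0,\ |w-e|\le\kappa.\tag{3.3}$$
We may assume that $LR_0\le\kappa/2$. Note that $|Vx-e|\le L|x|$ on $B_0$.

**Step 1: a small trap.** Put $\beta=\kappa/8$, $K=4L/\beta$ and $\rho=4^{-J}$, where $J$ is large. Define
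$$G(x)=\Big(|x|,\,-2y\,\chi\big(y/(\beta|x|)\big)\Big),\qquad G(0)=0,$$
$$Ux=Vx-u_J(x)e+K\chi\big(x/(2\rho)\big)G(x).$$
The field $G$ is positively homogeneous of degree one and smooth away from $0$, so it is Lipschitz. It satisfies $|G(x)-|x|e|\le\kappa|x|/2$. Also $U=V$ outside $B(2^{-J})$.

Let $\vartheta(x)=1-u_J(x)+K\chi(x/(2\rho))|x|$. By (2.1),

- $\vartheta\ge K|x|$ for $|x|\le2\rho$;
- $\vartheta\ge1/J$ for $2\rho<|x|\le2^{-J}$;
- $\vartheta=1$ for $|x|>2^{-J}$.

For large $J$ it follows that $L|x|\le\kappa\vartheta(x)/2$ on $B_0$. Consequently,
$$|Ux-\vartheta(x)e|\le\kappa\vartheta(x)\quad\text{on }B_0,\qquad\vartheta(x)>0\quad\text{for }x\ne0.\tag{3.4}$$
By (3.3), $U\in\mathcal A_l$.

Decompose $\chi(x/(2\rho))G(x)$ into smooth pieces on dyadic annuli of radii comparable to $2^{-i}\rho$, $i\ge0$. By (E2), their norms are at most $C(2^{-i}\rho)^{1-s+d/p}\le C2^{-i}\rho$. Therefore
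$$\|U-V\|_E\le\|u_J\|_E+C4^{-J}.\tag{3.5}$$

Consider the open cone
$$\mathcal D=\{(t,y):-\rho/2<t<0,\ |y|<\beta|t|\}.$$
On its closure we have $|x|\le5|t|/4$ and $|Ux-K(|x|,-2y)|\le L|x|$. So $t$ increases along trajectories there, except at the vertex. On the lateral boundary, the derivative of $|y|-\beta|t|$ along $U$ is at most
$$-2K\beta|t|+L|x|+\beta(K+L)|x|\le\big(-\tfrac34K\beta+\tfrac52L\big)|t|<0.$$
The vertex is an equilibrium and cannot be reached in finite time. Hence $\mathcal D$ is forward invariant, and
$$|\mathcal N_\infty(U)|\ge|\mathcal D|=c\,4^{-Jd}.$$

If $\sigma=0$, Lemma 2.1 and (3.5) give $\|U-V\|_E\le\delta$ for some $J\le C\delta^{-q/(q-1)}$. This proves the lower bound in that case.

**Step 2: feeding the trap.** Let $\sigma>0$ and $\ell=R_0/10$. Fix $J$ so large that $2^{-J}<\ell$ and $\|U-V\|_E\le\delta/2$.

Follow the orbit of $U$ backwards from a point of $\mathcal D$. By (3.4), it is a graph $y=\Gamma(t)$ with $|\Gamma'|\le1$ and $|\Gamma(t)|\le|t|$, and it extends to $t=-3\ell$. By continuous dependence, there is $\rho'>0$ such that the trajectories of $U$ from all points $(-\ell,y)$ with $|y-\Gamma(-\ell)|\le\rho'$ enter $\mathcal D$ without leaving $B_0\cap\{t\ge-\ell\}$.

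On the cylinder $[-3\ell,-\ell]\times\{|y|\le4\ell\}$ we have $U=V=(V_1,V_2)$ and $|V-e|\le1/8$. Put $F=V_2/V_1$ and $\lambda=1/V_1$. Extend them to all $y$ by means of the nearest point projection onto $\{|y|\le4\ell\}$. Then $\operatorname{Lip}(F)\le2L$, and the hypotheses of Lemma 2.2 hold on $I=(-2\ell,-\ell)$.

Apply that lemma to the single curve $\Gamma$, with final radius $\rho'$ and $r=c\delta^{1/\sigma}$. For a suitable $c$ and all small $\delta$,
$$\|z\|_E\le\delta/2,\qquad\|z\|_\infty\le\kappa/2,\qquad4r\le\ell.$$
The field $W=U+(0,z)$ belongs to $\mathcal A_l$ by (3.3), and $\|W-V\|_E\le\delta$. Its orbits in the cylinder solve $dy/dt=F+\lambda z$.

Consider the initial points with $-3\ell\le t\le-2\ell$ and $|y-\Gamma(t)|\le r/2$. By Gronwall's inequality, they arrive at $t=-2\ell$ within $r$ of $\Gamma$. They then arrive at $t=-\ell$ within $\rho'$ of $\Gamma$, enter $\mathcal D$, and stay there. Therefore
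$$|\mathcal N_\infty(W)|\ge c\,\ell r^m\ge c\,\delta^{m/\sigma}.$$
This proves Theorem 1.2. ∎

## 4. Proof of Theorem 1.3

In this section $E$ is of type III, so $\sigma>0$. Put $Q=[0,1]^m$, $Q'=[-1/2,3/2]^m$ and $\Omega=(-1,2)^m$.

A *plug* over a bounded open interval $I$ is a field
$$P=(-u,z)\in C_c^\infty(I\times\Omega;\mathbb R\times\mathbb R^m)$$
such that $0\le u\le1$, $uz=0$, and every solution of $y'=z(t,y)$ takes equal values at the two ends of $I$. The plug *stops* $y_0$ if the graph of the solution starting from $y_0$ at the left end of $I$ meets $\{u=1\}$. It stops a set if it stops each of its points.

We have $(1,0)+P=(1-u)(1,z)$. Thus a trajectory of this field which enters at $y_0$ either remains over $I$ forever or leaves at $y_0$. It remains forever if $y_0$ is stopped. A sum of plugs over disjoint intervals is a plug, and it stops every point stopped by a summand.

**Lemma 4.1.** *Let $A\subset Q'$ be compact, let $0<r\le1/8$, and let $A_r$ be the $r$-neighborhood of $A$. There is a plug over $I$ which stops $A$ and satisfies*
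$$\|P\|_E\le Cr^{1-s}|A_r|^{1/p},\qquad\|z\|_\infty\le Cr,$$
*where $C$ depends only on $E$ and $|I|$.*

*Proof.* Let $Y$ be a maximal $r$-separated subset of $A$. The balls of radius $r$ about its points cover $A$, and $\#Y\le Cr^{-m}|A_r|$. Each point of $Y$ has fewer than $17^m$ others within distance $8r$. So $Y$ splits into $17^m$ classes, each $8r$-separated. Assign to the classes disjoint subintervals of $I$ of length $17^{-m}|I|$.

Consider a nonempty class $Y'$, and translate its interval to $(-2\ell,2\ell)$. Put $u(t,y)=\sum_{y'\in Y'}u_J(t,y-y')$. By Lemma 2.1, we can choose $J$ with $2^{-J}<\min\{\ell,r\}$ and $\|u\|_E\le r^\sigma$.

Apply Lemma 2.2 on $(-2\ell,-\ell)$ with $F=0$, $\lambda=1$, the constant curves $y'\in Y'$, and $\rho=4^{-J}$. Call the resulting field $z_0$, and set $z(t,y)=z_0(t,y)-z_0(-t,y)$. All solutions of $y'=z$ are even in $t$, so $(-u,z)$ is a plug. By (2.1), it stops the balls of radius $r$ about the points of $Y'$. Its norm is at most
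$$C(\#Y)^{1/p}r^\sigma\le Cr^{1-s}|A_r|^{1/p}.$$
It remains to add the plugs of all the classes. ∎

When $s=1$, Lemma 4.1 stops only sets of small measure cheaply. The next lemma will let us compress most of $Q$ into such a set.

**Lemma 4.2.** *Let $q>\min\{p,2\}$, let $\gamma=2^{-l}$ with $l\ge2$ an integer, and let $\eta>0$. There are $h\in C_c^\infty(\mathbb R)$ and a finite union $\Pi\subset[0,1]$ of closed intervals such that*
$$\gamma-1\le h'\le1/\gamma,\qquad h'=\gamma-1\text{ on }\Pi,\qquad|\Pi|\ge1-3\gamma,\qquad\|h\|_\infty+\|h\|_{B^1_{p,q}}\le\eta.$$

*Proof.* We first construct a dyadic step function $g:[0,1]\to[-1,2^l-1]$ of mean zero with $|\{g=-1\}|\ge1-2\gamma$, for which $\sum_j\|g_j\|_p^q$ is as small as we please. Here $g_j$, $j\ge1$, are the dyadic martingale differences of $g$.

Suppose that $q>2$. Use the Rademacher functions to run a random walk from $0$ with steps $\pm1/n$. Stop it when it reaches $-1$ or $2^l-1$, or after $4^ln^2$ steps, and let $g$ be its final value. The probability of reaching the upper end first is $\gamma$, and the expected exit time is $(2^l-1)n^2$. By Markov's inequality, $|\{g=-1\}|\ge1-2\gamma$. Moreover, $\sum\|g_j\|_p^q\le4^ln^{2-q}\to0$ as $n\to\infty$.

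Suppose that $q>p$. Let $G$ be $1$-periodic, equal to $2^l-1$ on $[0,\gamma)$ and to $-1$ on $[\gamma,1)$. Take $n=2^i$ and put
$$g(y)=G(2^{i+\nu l}y)\quad\text{on }[\nu/n,(\nu+1)/n),\qquad0\le\nu<n.$$
On the $\nu$-th interval, $g_j$ vanishes unless $i+\nu l<j\le i+(\nu+1)l$. So there are at most $nl$ nonzero differences. Each is bounded by $2^l$ and is supported in a single interval of length $1/n$. Hence $\sum\|g_j\|_p^q\le l2^{lq}n^{1-q/p}\to0$.

In either case, extend the functions by zero and put $h_j(y)=\int_0^yg_j$ and $h_*=\sum_jh_j$. We have $|h_j|\le2^{-j}|g_j|$. Since $g_j$ is constant on the dyadic intervals of length $2^{-j}$, for $t\le2^{-j}$ we also have
$$\omega(h_j,t)\le t\sup_{|\theta|\le t}\|g_j(\cdot+\theta)-g_j\|_p\le2t(2^jt)^{1/p}\|g_j\|_p.$$
Together these give
$$2^i\omega(h_j,2^{-i})\le C\|g_j\|_p\min\{2^{i-j},2^{(j-i)/p}\}.$$
By (E1) and Young's inequality, $\|h_*\|_{B^1_{p,q}}^q\le C\sum\|g_j\|_p^q$. Since $h_*$ is $(1/\gamma)$-Lipschitz, $\|h_*\|_\infty^{p+1}\le C\gamma^{-1}\|h_*\|_p^p$. Both norms can therefore be made arbitrarily small.

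Take for $h$ a sufficiently fine mollification of $(1-\gamma)h_*$. Obtain $\Pi$ by slightly shrinking the intervals of $\{g=-1\}$. ∎

**Proposition 4.3.** *For every $I$ and every $\epsilon>0$ there is a plug over $I$ which stops $Q$ and satisfies $\|P\|_E+\|z\|_\infty\le\epsilon$.*

*Proof.* If $s<1$, apply Lemma 4.1 with $A=Q$ and small $r$.

Let $s=1$. After an affine change of $t$ we may take $I=(0,4)$. Fix $\gamma$ as in Lemma 4.2. Let $\mathcal H$ be the set of all $H\in C_c^\infty(\mathbb R)$ with $|H|\le1/2$ and $\gamma-1\le H'\le1/\gamma$.

For $H\in\mathcal H$ and $\theta\in[0,1]$, the map $\xi\mapsto\xi+\theta H(\xi)$ has derivative in $[\gamma,1+1/\gamma]$. We may therefore define $v=v^H$ by
$$v(\theta,\xi+\theta H(\xi))=H(\xi).$$
At the point $(\theta,\xi+\theta H(\xi))$ we have
$$\partial_2v=\frac{H'}{1+\theta H'},\qquad\partial_2^2v=\frac{H''}{(1+\theta H')^3},\qquad\partial_1v=-v\,\partial_2v.$$
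So $v$ and its first derivatives are bounded by $C_\gamma$, and its second derivatives by $C_\gamma(1+|H''(\xi)|)$. If $\tilde H\in\mathcal H$, then at the same point
$$|v^H-v^{\tilde H}|\le\big(1+\|\partial_2v^{\tilde H}\|_\infty\big)|H(\xi)-\tilde H(\xi)|.$$

Choose $\Theta\in C_c^\infty((1,4);[0,1])$ equal to $1$ on $[2,3]$, and $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $Q'$. With $e_1$ the first basis vector of $\mathbb R^m$, set
$$z^H(t,y)=\Theta'(t)\,\zeta(y)\,v^H(\Theta(t),y_1)\,e_1.$$
The preceding bounds give
$$\|z^H-z^{\tilde H}\|_p\le C_\gamma\|H-\tilde H\|_p,\qquad\|z^H\|_{W^{2,p}}\le C_\gamma(1+\|H''\|_p).\tag{4.1}$$

Take $h$ and $\Pi$ from Lemma 4.2, with $\eta\le1/2$. Let $H_j\in\mathcal H$ be the mollification of $h$ at scale $2^{-j}$ by a fixed even nonnegative kernel. The second derivative of this kernel is even and has mean zero. Hence both $H_j-h$ and $H_j''$ are integrals of second differences of $h$, and
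$$\|h-H_j\|_p+4^{-j}\|H_j''\|_p\le C\omega(h,2^{-j}).$$
Comparing $z^h$ with $z^{H_j}$ and with $z^0=0$ by means of (4.1), we get
$$K_j(z^h)\le C_\gamma\big(\omega(h,2^{-j})+\min\{4^{-j},\eta\}\big).$$
By (E1),
$$\|z^h\|_E\le C_\gamma\sqrt\eta,\qquad\|z^h\|_\infty\le C\eta.\tag{4.2}$$

Let $G_\theta$ be the solution operator, from $0$ to $\theta$, of $dy/d\theta=\zeta(y)v^h(\theta,y_1)e_1$. The solutions of $y'=z^h$ are $G_{\Theta(t)}(y_0)$. For $y\in Q$ we have $G_\theta(y)=y+\theta h(y_1)e_1\in Q'$.

Put $A=\Pi\times[0,1]^{m-1}$. The compact sets $\overline{Q\setminus A}$ and $G_1(A)$ have measures at most $3\gamma$ and $\gamma$, respectively. By Lemma 4.1 with small $r$, they are stopped by plugs $P_1$ over $(0,1)$ and $P_2$ over $(2,3)$. These plugs have norms at most $C\gamma^{1/p}$, and their $z$-components are as small as we please in $L^\infty$.

Set $P=P_1+(0,z^h)+P_2$. Since $z^h$ vanishes over $(0,1)$ and $(2,3)$, and $\Theta$ returns to $0$, this is a plug. Points of $Q\setminus A$ are stopped by $P_1$. Points of $A$ are carried to $G_1(A)$ and then stopped by $P_2$. In view of (4.2), it remains to choose first $\gamma$ and then $\eta$ small. ∎

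*Completion of the proof of Theorem 1.3.* The field $V$ belongs locally to $E$. This is assumed if $s=1$, and follows from the Lipschitz condition if $s<1$.

We first smooth $V$. Choose $a<a'<a''<b''<b'<b$, and $\zeta\in C_c^\infty(\{a<f<b\};[0,1])$ equal to $1$ on $O=\{a'<f<b'\}$. With $\tilde V$ a mollification of $V$, put
$$Ux=Vx+\zeta(x)(\tilde Vx-Vx-\eta x).$$
The function $f^0(x,\cdot)$ is sublinear, and $f^0(x,-x)\le-f(x)$. Take $\eta>0$ small and then the mollification fine. By (E3) and the uniform convergence of mollifications, we obtain
$$\|U-V\|_E<\delta/2,\qquad f^0(x,Ux)\le-\tfrac12\eta a\,\zeta(x).\tag{4.3}$$
Thus $U\in\mathcal A_l$, and $U$ is smooth on $O$.

Next we find a cross-section. By (4.3), $\langle\nabla f,U\rangle\le-\eta a/2$ almost everywhere in $O$. So a sufficiently fine mollification $\tilde f$ of $f$ satisfies $\langle\nabla\tilde f,U\rangle<0$ and $|\tilde f-f|<(b''-a'')/2$ on $\{a''\le f\le b''\}$. Then
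$$\Sigma=\{x:a''\le f(x)\le b'',\ \tilde f(x)=(a''+b'')/2\}$$
is a compact smooth hypersurface transverse to $U$. Every path from $\{f\ge b\}$ to $\{f\le a\}$ meets it. For small $\ell$, the map $(t,x)\mapsto\Phi_t^Ux$ is a diffeomorphism of $(-\ell,\ell)\times\Sigma$ onto a collar contained in $O$.

Choose charts $\psi_i:\mathbb R^m\to\Sigma$, $1\le i\le N$, with $\bigcup_i\psi_i(Q)=\Sigma$. Choose disjoint open intervals $I_i\subset(0,\ell/2)$. In the coordinates $\Psi_i(t,y)=\Phi_t^U\psi_i(y)$, the field $U$ is $(1,0)$. Let $P_i=(-u_i,z_i)$ be the plug over $I_i$ given by Proposition 4.3, and set
$$W=U+\sum_i(\Psi_i)_*P_i.$$
For small $\epsilon$, (E3) gives $\|W-V\|_E<\delta$. Where $u_i\ne0$, the field $W$ is a nonnegative multiple of $U$. Elsewhere in the collar, $|W-U|\le C\epsilon$. By (4.3), $W\in\mathcal A_l$ for small $\epsilon$. Clearly $W=V$ outside $\{a<f<b\}$.

A trajectory of $W$ going from $\{f\ge b\}$ to $\{f\le a\}$ would pass through a point $\psi_i(y)$ with $y\in Q$. Each plug preceding the $i$-th either retains it forever or releases it with the same $\Sigma$-coordinate. If it reaches the $i$-th plug, it is stopped there. So it stays in the collar, where $f>a$. This contradiction proves Theorem 1.3. ∎

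## 5. Proof of Theorem 1.4

Choose $R_1<r_1<r_2<R_2$. Let $\zeta(x)=\zeta_0(\|x\|)$, where $\zeta_0\in C_c^\infty((R_1,R_2);[0,1])$ equals $1$ on $[r_1,r_2]$.

Since minimizing sequences converge to $0$, we have $\inf_{\|x\|\ge R_1}f(x)>0$. By continuity, there is $c_0\in(0,1]$ such that $f$ is smaller than this infimum on $B(c_0)$. Put $M=\sup_{B(R_2)}\|V\|+R_2+1$. Given $\eta\in(0,1)$, fix $\rho$ with
$$0<\rho<\frac{\eta c_0}{16}\min\Big\{1,\frac{r_2-r_1}{M}\Big\}.\tag{5.1}$$

Let $K\subset X$ be compact. Since $\dim X=\infty$, some $\xi\in X^*$ of norm one vanishes on a finite $(\rho/2)$-net of $K\cup V(K)$. Choose $v\in B(c_0)$ with $\xi(v)\ge c_0/2$, and define
$$Ux=Vx+\eta\zeta(x)(v-x),\qquad\theta(x)=\chi\big(\xi(x)/\rho\big)\,\chi\big(\xi(Vx)/\rho\big),\qquad W=(1-\zeta+\zeta\theta)U.$$
Where $\zeta\ne0$, we have $f^0(x,v-x)\le f(v)-f(x)<0$. Hence $U,W\in\mathcal A_l$. Also $W=V$ wherever $\zeta=0$.

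The supremum and the Lipschitz constant of $Z=W-V$ are bounded by a number $C_\eta$ which does not depend on $K$. On a neighborhood of $K$ we have $\theta=1$, so $Zx=\eta\zeta(x)(v-x)$ there. Consequently,
$$\int(\|Z\|+\operatorname{lip}Z)^p\,d\mu\le(C\eta)^p\mu(X)+(2C_\eta)^p\mu(X\setminus K).$$
This is less than $\delta$ if we first choose $\eta$ small and then, using the Radon property, choose $K$ large. In a Hilbert space $\zeta$ is smooth with bounded derivatives. Under the additional hypothesis on $V$, the same estimates then hold for all derivatives up to order $k$.

It remains to show that no trajectory crosses the annulus $\{r_1\le\|x\|\le r_2\}$, on which $W=\theta U$. At its points with $\theta\ne0$ we have $|\xi(x)|\le2\rho$ and $|\xi(Vx)|\le2\rho$. Therefore
$$\xi(Ux)\ge\frac{\eta c_0}2-4\rho\ge\frac{\eta c_0}4,\qquad\text{and so}\qquad\xi(Wx)\ge\frac{\eta c_0}{4M}\|Wx\|.$$
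Suppose that a trajectory $x(\cdot)$ crosses this annulus, remaining in it during $[t_1,t_2]$. The trajectory is not constant, so by uniqueness $\theta\ne0$ along this part of it. Thus
$$4\rho\ge\xi(x(t_2))-\xi(x(t_1))\ge\frac{\eta c_0}{4M}\int_{t_1}^{t_2}\|x'(t)\|\,dt\ge\frac{\eta c_0}{4M}(r_2-r_1).$$
This contradicts (5.1) and proves Theorem 1.4. ∎

## References

[1] S. Aizicovici, S. Reich, A. J. Zaslavski, Most continuous descent methods converge, *Arch. Math.* 85 (2005), 268–277.

[2] S. Aizicovici, S. Reich, A. J. Zaslavski, Stability of convergent continuous descent methods, *Electron. J. Differential Equations* 2007, No. 32, 1–6.

[3] S. Aizicovici, S. Reich, A. J. Zaslavski, Minimizing convex functions by continuous descent methods, *Electron. J. Differential Equations* 2010, No. 19, 1–7.

[4] C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, Boston, 1988.

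[5] G. Crippa, C. De Lellis, Estimates and regularity results for the DiPerna–Lions flow, *J. Reine Angew. Math.* 616 (2008), 15–46.

[6] R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, *Invent. Math.* 98 (1989), 511–547.

[7] R. L. Jerrard, C. Maor, Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups, *Ann. Global Anal. Geom.* 55 (2019), 631–656.

[8] R. L. Jerrard, C. Maor, Geodesic distance for right-invariant metrics on diffeomorphism groups: critical Sobolev exponents, arXiv:1901.04121 (2019).

[9] S. Reich, A. J. Zaslavski, Two convergence results for continuous descent methods, *Electron. J. Differential Equations* 2003, No. 24, 1–11.

[10] W. Sickel, H. Triebel, Hölder inequalities and sharp embeddings in function spaces of $B^s_{pq}$ and $F^s_{pq}$ type, *Z. Anal. Anwendungen* 14 (1995), 105–140.

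[11] H. Triebel, *Theory of Function Spaces*, Birkhäuser, Basel, 1983.

[12] F. W. Wilson, On the minimal sets of non-singular vector fields, *Ann. of Math.* 84 (1966), 529–536.
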